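# On the Minimax Risk of Streaming Federated Learning with Dependent Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounds for streaming federated learning count $K$ clients, each with $N$ trajectories of length $T$ and mixing time $\tau$, as $KNT/\tau$ independent examples. The mixing time compares only two time points, and the proofs supply the rest through a Markov property. We determine what the mixing time guarantees on its own, for convex Lipschitz losses in arbitrary dimension. Let $M=KN$ if the clients share a marginal distribution, and $M=N$ otherwise. For every fixed $M$, the minimax excess risk is of order
$$\sqrt{\frac{\tau}{KNT}}\;\Big(\frac T\tau\Big)^{2^{-M-1}}.$$
One, two and three independent streams thus give the rates $T^{-1/4}$, $T^{-3/8}$ and $T^{-7/16}$. The rate for independent data returns at a threshold of $\log_2\log_2(T/\tau)$ streams, whose leading constant is sharp. The upper bound is attained by a one-pass proximal protocol. The lower bound holds for every learner, already for second-order Markov data, and extends to the softmax cross-entropy up to a logarithm. Centralized regularized training on the same data remains at $T^{-1/4}$ for every fixed number of streams.

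## 1 Introduction

In streaming federated learning (SFL), clients train a common model on observations that arrive over time and are soon discarded (Marfoq et al., 2023). Such data have two levels of structure. Different trajectories are independent, while the observations inside one trajectory are not. A theory of SFL should say what each level contributes to the test performance of the final model.

Kavian et al. (2026a) study this question for Markovian data. Their bounds on the generalization gap depend on the data through the effective sample size $NT/\tau$, and they suggest that distributing a fixed budget over many clients is beneficial. The authors point out that this benefit need not carry over to the test risk.

Their mixing time measures how much the law of one future observation depends on one present observation. If the observations form a first-order Markov chain, this controls the whole trajectory. If the source remembers more than one observation contains, it controls only pairs. The second situation is the natural one in next-token prediction, where a text depends on much more than the context given to the model. Pairwise dependence is also what autocorrelation estimates of the effective sample size measure.

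In this paper we assume such two-point mixing and nothing else about the dynamics, and we find the minimax excess risk of convex learning. It is governed by the number $M$ of independent *replicas* of the population. We have $M=KN$ when all clients share a marginal distribution, and $M=N$ when the marginals are arbitrary. The minimax risk is
$$\Psi:=\sqrt{\frac{\tau}{KNT}}\;\Big(\frac T\tau\Big)^{2^{-M-1}}.\tag{1}$$
This holds up to constants for every fixed $M$, and up to universal constants once $M$ exceeds about $2\log_2\log_2(T/\tau)$. Over the whole range, our upper and lower bounds differ by a factor $O((\log\log(T/\tau))^2)$. The findings are as follows.

- *The value of one more stream.* Each independent replica halves the deficit in the exponent of $T$. No learner does better, even with unlimited communication and computation.

- *The threshold for linear speedup.* The rate $\sqrt{\tau/(KNT)}$ is attainable with $(1+\eta)\log_2\log_2(T/\tau)$ replicas, and not with $(1-\eta)\log_2\log_2(T/\tau)$.

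- *A distributed advantage in test risk.* A few independent streams are polynomially better than one stream with the same total length and mixing time. Processing them one after another is also polynomially better than regularized training on their union.

- *Heterogeneity.* Clients with different marginals still contribute the factor $K^{-1/2}$, but they do not improve the exponent of $T$.

- *Next-token prediction.* For softmax predictors of norm $B$, the required stream length is $B^{2/(1-2^{-M})}$ up to logarithms, compared with $B^2$ for independent examples.

## 2 Related Prior Art

The generalization gap of SFL was bounded by Sefidgaran et al. (2024) for independent data and by Kavian et al. (2026a) for Markovian data. A centralized version appears in Kavian et al. (2026b). The latter two works use the concentration inequality of Paulin (2015). Optimization in SFL with Markovian data is analyzed by Huynh et al. (2025).

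For convex learning from one dependent stream, Duchi et al. (2012) and Agarwal and Duchi (2013) obtain rates of order $\sqrt{\tau/T}$. Their mixing conditions involve the entire past of the stream. The work closest to our assumption is that of Steinwart et al. (2009), who prove consistency of regularized kernel methods under conditions on pairs of observations. Their perturbation argument corresponds to the rate $T^{-1/4}$ for Lipschitz losses. Tu et al. (2024) show that least-squares regression with martingale noise behaves as if the data were independent once the number of trajectories exceeds the dimension. Our results are dimension-free and involve no noise model.

Our protocol is assembled from known parts. Proximal steps on fresh batches are used by Wang et al. (2017), and proximal local training by Li et al. (2020). Proximal steps with increasing regularization, together with the telescoping argument that analyzes them, are due to Allen-Zhu (2018), Feldman et al. (2020) and Davis et al. (2021). Those works increase the regularization geometrically. We increase it doubly exponentially, as is done with batch lengths in online learning (Cesa-Bianchi et al., 2013). Our last step adapts the stability argument of Shalev-Shwartz et al. (2010).

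The main new ingredient is the lower bound. Directions that no training example penalizes were used by Shalev-Shwartz et al. (2010) and Feldman (2016) to defeat empirical risk minimization. Amir et al. (2021) use sampling noise to steer gradient descent into such a direction, an idea we borrow for Theorem 4. Our Theorem 2 must defeat every learner, and it must hide one direction from $M$ streams that cannot coordinate with each other. The pairwise independent sequences we use are classical (Joffe, 1974).

## 3 Notation and Problem Setup

### 3.1 Notation

The Euclidean norm is $\|\cdot\|$, the total variation distance is $d_{\rm TV}$, and the subdifferential of $f$ is $\partial f$. The letter $c$ denotes a positive universal constant that may change from line to line.

### 3.2 Data Generation Process

Client $k\in\{1,\dots,K\}$ observes $N$ trajectories $(Z_1,\dots,Z_T)$ drawn from a finitely supported law $\mu_k$. All $KN$ trajectories are independent. In next-token prediction, the example $Z_t$ is a token together with its context. We assume neither stationarity nor a Markov property.

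**Definition (Two-point mixing time).** For a trajectory, let
$$\bar d(t):=\max_{i}\;\max_{z,z'}\;d_{\rm TV}\big(\mathrm{Law}(Z_{i+t}\mid Z_i=z),\,\mathrm{Law}(Z_{i+t}\mid Z_i=z')\big),$$
where $z,z'$ range over values of positive probability. The trajectory has mixing time at most $\tau$ if $1+2\sum_{t=1}^{T-1}\bar d(t)\le\tau$.

We assume that every $\mu_k$ has mixing time at most a known $\tau\in[1,T]$. The coefficient $\bar d$ is the one used by Kavian et al. (2026a). For first-order chains, submultiplicativity of $\bar d$ bounds $1+2\sum_t\bar d(t)$ by their parameter $\tau_{\min}$. The case $\tau=1$ means that the examples in a trajectory are pairwise independent.

Let $P_k$ be the law of $Z_t$ under $\mu_k$, averaged over $t$. In the *common-marginal regime*, $P_1=\dots=P_K$, although the dynamics may differ. In the *heterogeneous regime*, the $P_k$ are arbitrary.

### 3.3 Excess Risk and Generalization Gap

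Models lie in the unit ball $\mathcal W\subset\mathbb R^D$. Each loss $\ell(z,\cdot)$ is convex and $1$-Lipschitz on $\mathbb R^D$. For radius $B$ and Lipschitz constant $G$, all bounds are multiplied by $GB$. The population risk is
$$\mathcal L(w):=\frac1K\sum_{k=1}^K\mathbb E_{Z\sim P_k}\,\ell(Z,w).$$
The empirical risk $\hat{\mathcal L}(\mathbf S,w)$ is the average loss over all $KNT$ examples in the training data $\mathbf S$. The *excess risk* of $w$ is $\mathcal L(w)-\min_{\mathcal W}\mathcal L$, and its *generalization gap* is $\mathcal L(w)-\hat{\mathcal L}(\mathbf S,w)$.

A learner is any randomized map from $\mathbf S$ to $\mathcal W$. The minimax risk $\mathcal E^*$ is the best expected excess risk that a learner can guarantee over all admissible data laws, in the worst case over $D$ and $\ell$.

### 3.4 Streaming FL

A *replica* is a group of trajectories whose average loss has expectation $\mathcal L$. We split the data into $M$ replicas of $b=KN/M$ trajectories each.

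- With a common marginal, each trajectory is a replica, so $M=KN$ and $b=1$.
- In the heterogeneous regime, a replica contains one trajectory from each client, so $M=N$ and $b=K$.

A *proximal step* with center $x$ and parameter $\lambda$ takes an unused replica, with average loss $\hat{\mathcal L}_{\rm rep}$, and returns
$$\arg\min_{w\in\mathcal W}\;\hat{\mathcal L}_{\rm rep}(w)+\frac\lambda2\|w-x\|^2.\tag{2}$$
The replica is then discarded. With a common marginal, one client performs the step locally and sends one model to the server. In the heterogeneous regime, the clients solve (2) jointly. We do not count the communication needed for that.

## 4 Bounds on the Excess Risk

We first note why existing bounds do not cover this setting.

**Remark (Second-order chains).** Let $d$ be prime, $T=d$ and $K=N=1$. Let the tokens be $X_t=U+tV \bmod d$, with $U,V$ independent and uniform. This chain has order two, and its tokens are pairwise independent. Consider the model that, for $t\ge2$, gives logit $B$ to $X_{t-1}+V$ and logit $-B$ to all other tokens. It holds $\log d$ nats about the data, and its expected cross-entropy gap is $2B(1-1/d)^2$. The lossless bound of Kavian et al. (2026a, Section 4.1), evaluated with the mixing time of the tokens, tends to zero as $d\to\infty$. That bound therefore needs the mixing time of a Markov state, as in their history-state refinement.

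### 4.1 A one-pass protocol

Fix a number of stages $R\in\{1,\dots,M\}$, and set
$$m=M-R+1,\qquad \nu=\min\Big\{1,\sqrt{\tfrac{2\tau}T}\Big\},\qquad \sigma=\frac\nu{\sqrt b},\qquad q=\nu^{-2^{-R}},\qquad \lambda_r=\sigma\sqrt m\;2^r q^{2^r-1}.\tag{3}$$

- Stage $1$ starts from the origin and performs $m$ proximal steps with parameter $\lambda_1$, each centered at the previous output. The average of the $m$ outputs is $\overline W^{(1)}$.
- Stage $r\in\{2,\dots,R\}$ performs one proximal step with center $\overline W^{(r-1)}$ and parameter $\lambda_r$. Its output is $\overline W^{(r)}$.

**Theorem 1.** *For any split of the data into $M$ replicas of equal size,*
$$\mathbb E\,\mathcal L\big(\overline W^{(R)}\big)-\min_{\mathcal W}\mathcal L\;\le\;5\sqrt{\frac{M}{M-R+1}}\;\sqrt{\frac{\tau}{KNT}}\;\Big(\frac T\tau\Big)^{2^{-R-1}}.$$
*The expected generalization gap satisfies the same bound with $8$ in place of $5$.*

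The proof is in Appendix B.

*Proof sketch.* Two-point mixing bounds the variance of a subgradient at any point chosen independently of the trajectory. A proximal step therefore lands within $\sigma/\lambda_r$ of the step that would be taken on $\mathcal L$. This error may point in a direction where $\mathcal L$ is steep, so stopping costs up to $\sigma/\lambda_r$. A fresh replica can correct the error at the price $\lambda_{r+1}(\sigma/\lambda_r)^2$. Since the price is quadratic in the error, the ratio $\lambda_r/\sigma$ can be squared at every stage.

### 4.2 A lower bound for all learners

The protocol uses each trajectory once and keeps only one model. The next result shows that a learner holding all the data cannot improve its exponent.

**Theorem 2.** *In both regimes, for all $K,N,T$ and $\tau\in[1,T]$,*
$$\mathcal E^*\;\ge\;c\,\max\Big\{M^{-3/2}\,\Psi,\;\sqrt{\tfrac{\tau}{KNT}}\Big\}.$$
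*Dimension $K(2MT)^{O(M)}$ suffices. For $\tau=1$, the trajectories can be taken to be stationary Markov chains of order two.*

The proof is in Appendix C.

*Proof sketch.* Examples are indexed by the points of a finite plane, and each trajectory runs along a random line. The coordinates of the model are indexed by sets of at most $M$ lines. The loss rewards the coordinate of the empty set with a small slope $\varepsilon$ and penalizes all other coordinates. An example also couples each set $A$ weakly to the sets $A\cup\{j\}$, where $j$ passes through its point.

Let $J$ be the set of the $M$ observed lines. The couplings are arranged so that one vector $u$, supported on the subsets of $J$, is invisible to all training losses. Each trajectory cancels the entries of $u$ in pairs, using only its own line. After a random rotation, a learner cannot distinguish the problem from its reflection along $u$. By convexity, it then gains nothing by leaving the hyperplane $u^\perp$.

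It remains to make every point of $u^\perp$ bad. This requires the penalty on sets of size $r$ to grow doubly exponentially in $r$. The Lipschitz constraint at size $M$ then fixes $\varepsilon\approx T^{-1/2+2^{-M-1}}$.

**Corollary 3.** *Let $M_0=\lceil\log_2\log_2(4T/\tau)\rceil$. In both regimes:*

1. *For every $M$, we have $cM^{-3/2}\Psi\le\mathcal E^*\le5M^{1/2}\Psi$.*
2. *If $M\ge2M_0$, then $c\sqrt{\tau/(KNT)}\le\mathcal E^*\le10\sqrt{\tau/(KNT)}$.*
3. *Fix $\eta\in(0,1)$ and let $T/\tau\to\infty$. The ratio $\mathcal E^*/\sqrt{\tau/(KNT)}$ stays bounded if $M\ge(1+\eta)M_0$, and diverges if $M\le(1-\eta)M_0$.*

*Proof.* The lower bounds are Theorem 2. For part 1, take $R=M$ in Theorem 1. For the other upper bounds take $R=M_0$, so that $(T/\tau)^{2^{-R-1}}\le\sqrt2$. Finally, if $M\le(1-\eta)M_0$, then $(T/\tau)^{2^{-M-1}}\ge\exp(c\log^\eta(T/\tau))$ for large $T/\tau$, and this dominates $M^{3/2}$. ∎

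### 4.3 Centralized regularized training

The standard centralized method returns
$$\hat w_\lambda:=\arg\min_{w\in\mathcal W}\;\hat{\mathcal L}(\mathbf S,w)+\frac\lambda2\|w\|^2.$$
It is minimax optimal for independent examples (Shalev-Shwartz et al., 2010). Theorem 1, with all data in one replica, shows that it achieves $O\big((\tau/T)^{1/4}/\sqrt{KN}\big)$. The exponent of $T$ in this bound cannot be improved.

**Theorem 4.** *Let $T\ge\max\{128,2KN\}$. There is a problem with a common marginal and $\tau=1$ for which, with probability at least $7/8$,*
$$\mathcal L(\hat w_\lambda)-\min_{\mathcal W}\mathcal L\;\ge\;\frac1{25\,KN\,T^{1/4}}\qquad\text{for all }\lambda>0.$$

The proof is in Appendix D. Since the statement holds for all $\lambda$ at once, tuning $\lambda$ on the data does not help.

## 5 Next-Token Prediction

### 5.1 Distributed Linear Next-Token Prediction

The linear predictor of Kavian et al. (2026a) multiplies the one-hot encoding $x$ of the last $\rho$ tokens by a matrix of Frobenius norm at most $C$, and applies a softmax. Its cross-entropy is convex. The gradient is $(\pi-e_y)x^\top$, where $\pi$ is the predicted distribution and $y$ the observed token, so its norm is at most $\sqrt{2\rho}$. Theorem 1 with $R=M_0$ gives the following.

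**Corollary 5.** *If $M\ge2M_0$, the protocol of Section 4.1 learns the linear next-token predictor with expected excess cross-entropy at most*
$$10\,C\sqrt{\frac{2\rho\tau}{KNT}}.$$

The bound does not depend on the dictionary size, and the source may have arbitrarily long memory. Only the token–context pairs need to satisfy two-point mixing.

### 5.2 A Lower Bound under Cross-Entropy

Consider general log-linear predictors. The context supplies a feature vector $\psi_y$ of norm at most one for each token $y$. The model, with $\|w\|\le B$, predicts $p_w(y)\propto\exp\langle\psi_y,w\rangle$. For fixed $M=KN$ and $\tau=1$, Theorem 1 gives excess cross-entropy $O(BT^{-1/2+2^{-M-1}})$.

**Theorem 6.** *Fix $M=KN$. For all large $T$, there are a radius $B=O_M(T^{1/2-2^{-M-1}}\log T)$ and a family of log-linear problems, with a common marginal and $\tau=1$, with the following two properties. Every problem has a model of norm $B$ with cross-entropy at most $1/100$. Every learner with outputs of norm at most $B$ has expected cross-entropy at least $1/2$ on one of the problems.*

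The proof is in Appendix E. Up to logarithms, reaching a small constant excess cross-entropy therefore takes $T=B^4$ with one stream, $B^{8/3}$ with two and $B^{16/7}$ with three.

## 6 Application

### 6.1 Advantage of distributed processing

Fix a budget of $n$ examples with a common marginal and $\tau=1$. If they come from one trajectory, the minimax risk is of order $n^{-1/4}$. If they come from two clients, it is $n^{-3/8}$. If they come from $O(\log\log n)$ clients, it can be brought down to $n^{-1/2}$. The distributed advantage suggested by Kavian et al. (2026a) for the gap thus has a counterpart for the test risk. Its cause here is the independence of the sources, and Theorem 4 shows that regularized training on pooled data fails to exploit it.

### 6.2 Effect of communication

Suppose that the data arrive in $R$ rounds, and treat all the data of one round as one replica. Theorem 1 then gives
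$$5\sqrt{\frac{R\,\tau}{KNT}}\;\Big(\frac T\tau\Big)^{2^{-R-1}}.$$
The factor $\sqrt R$ is the price of splitting a fixed budget, and it also appears in the bounds of Kavian et al. (2026a). It now competes with a factor that falls very quickly in $R$, so this guarantee is best near $R=\log_2\log_2(T/\tau)$. The averaged first stage of Section 4.1 removes the factor $\sqrt R$ when more rounds are available.

### 6.3 Effect of memory

The upper bound uses the mixing time only through the variance estimate of Lemma 7. The results therefore also apply to ordinary stochastic convex optimization. Suppose we are given $M$ i.i.d. convex $1$-Lipschitz functions whose subgradients have variance at most $\nu^2\le1$, in the sense of that lemma. The proof of Theorem 1 applies unchanged. Theorem 2 applies too, with each function being the average loss of a trajectory of length $\lceil2/\nu^2\rceil$. For fixed $M$, the minimax risk is thus of order $\nu^{1-2^{-M}}$. The Lipschitz constant stops mattering after about $\log_2\log_2(1/\nu)$ samples, and not earlier.

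### 6.4 Effect of data heterogeneity across clients

With one trajectory per client and arbitrary marginals, Corollary 3 gives $\mathcal E^*\asymp K^{-1/2}(\tau/T)^{1/4}$ for every $K$. With a common marginal and $K\ge2M_0$, it gives $K^{-1/2}(\tau/T)^{1/2}$. Heterogeneity therefore costs a factor of order $(T/\tau)^{1/4}$. This cost disappears once each client contributes $2M_0$ independent trajectories.

# Appendices

Appendix A contains two facts about dependent trajectories. Appendices B to E prove Theorems 1, 2, 4 and 6, in that order.

## A On Two-Point Mixing Trajectories

**Lemma 7.** *Let $f$ be the average loss of one trajectory, and let $F=\mathbb Ef$. For every fixed $w$ and $g\in\partial F(w)$, there is a random $\hat g\in\partial f(w)$ with $\mathbb E\hat g=g$ and $\mathbb E\|\hat g-g\|^2\le\nu^2$, where $\nu$ is defined in (3).*

*Proof.* We have $F=\sum_zP_k(z)\ell(z,\cdot)$. By the sum rule for subdifferentials, $g=\sum_zP_k(z)\gamma(z)$ for some $\gamma(z)\in\partial\ell(z,w)$, and $\|\gamma(z)\|\le1$. Put $\gamma_t=\gamma(Z_t)$ and $\hat g=\frac1T\sum_t\gamma_t$. Then $\mathbb E\hat g=g$, and the variance of $\hat g$ is at most one. For $s<t$,
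$$\mathbb E\langle\gamma_s-\mathbb E\gamma_s,\gamma_t-\mathbb E\gamma_t\rangle=\mathbb E\big\langle\gamma_s,\mathbb E[\gamma_t\mid Z_s]-\mathbb E\gamma_t\big\rangle\le2\bar d(t-s).$$
Hence the variance is also at most $\big(1+4\sum_t\bar d(t)\big)/T\le2\tau/T$. ∎

For the lower bounds, fix integers $M,n\ge1$ and a prime $p\in[8M^2n,16M^2n]$. The plane $\mathbb F_p^2$ has $p^2+p$ lines. Each point lies on $p+1$ lines, and each line contains a fraction $1/p$ of the points. Set
$$\alpha=\frac1{\sqrt{p+1}},\qquad\kappa=\frac{\alpha}{4M},\qquad\text{so that}\qquad\frac1{4\sqrt{17}\,M^2\sqrt n}\le\kappa\le\frac1{\sqrt n}.\tag{4}$$
A point *avoids* a set $A$ of lines if it lies on none of them. If $|A|\le M$, a uniform point avoids $A$ with probability at least $1-M/p\ge1/2$.

A *line stream* is a sequence $z_t=\zeta_0+t\zeta_1$, $t=1,\dots,n$, where $\zeta_0,\zeta_1$ are independent and uniform in $\mathbb F_p^2$. It is stationary and satisfies $z_t=2z_{t-1}-z_{t-2}$. We call $M$ line streams *generic* if each has $\zeta_1\ne0$, and hence runs along a line, and no point of one stream lies on the line of another.

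**Lemma 8.** *The points of a line stream are uniform and pairwise independent. Moreover, $M$ independent line streams are generic with probability at least $7/8$.*

*Proof.* Since $n<p$, the map $(\zeta_0,\zeta_1)\mapsto(z_s,z_t)$ is a bijection for $s\ne t$. A point of one stream lies on the line of another with probability at most $1/p$. Genericity thus fails with probability at most $M/p^2+M(M-1)n/p\le M^2n/p\le1/8$. ∎

For generic streams, $J$ denotes the set of their $M$ distinct lines. Every sample point then lies on exactly one line of $J$.

## B Proof of Theorem 1

We first analyze one step. Write the average loss of a replica as $\frac1b\sum_{i=1}^bf_i$, where the $f_i$ are the average losses of its trajectories. With $F_i=\mathbb Ef_i$, we have $\frac1b\sum_iF_i=\mathcal L$.

**Lemma 9.** *Fix $x$ and $\lambda>0$. Let $\hat w$ be the output of (2), and let $\tilde w$ be the output when $\hat{\mathcal L}_{\rm rep}$ is replaced by $\mathcal L$. For fixed $u\in\mathcal W$, put $\Delta(u)=\frac\lambda2\big(\|x-u\|^2-\mathbb E\|\hat w-u\|^2\big)$. Then*
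$$\mathbb E\|\hat w-\tilde w\|^2\le\frac{\sigma^2}{\lambda^2},\tag{5}$$
$$\mathcal L(\tilde w)\le\mathcal L(u)+\Delta(u)+\frac{\sigma^2}{2\lambda},\tag{6}$$
$$\mathbb E\,\mathcal L(\hat w)\le\mathcal L(u)+\Delta(u)+\frac{2\nu}{b\lambda}.\tag{7}$$

*Proof.* Let $\Phi$ be the objective in (2), set to $+\infty$ outside $\mathcal W$. It is $\lambda$-strongly convex. Hence, for any $w\in\mathcal W$ and $\xi\in\partial\Phi(w)$,
$$\|\hat w-w\|\le\frac{\|\xi\|}\lambda,\qquad\Phi(w)-\Phi(\hat w)\le\frac{\|\xi\|^2}{2\lambda}.\tag{8}$$
Strong convexity also gives $\Phi(\hat w)\le\Phi(u)-\frac\lambda2\|\hat w-u\|^2$. Taking expectations,
$$\mathbb E\,\Phi(\hat w)\le\mathcal L(u)+\Delta(u).\tag{9}$$

By optimality of $\tilde w$, there are $g_i\in\partial F_i(\tilde w)$ and a vector $h$ in the normal cone of $\mathcal W$ at $\tilde w$ such that
$$\frac1b\sum_ig_i+\lambda(\tilde w-x)+h=0.$$
Let $\hat g_i$ be given by Lemma 7. Then $\xi=\frac1b\sum_i(\hat g_i-g_i)$ belongs to $\partial\Phi(\tilde w)$. By independence, $\mathbb E\|\xi\|^2\le\nu^2/b=\sigma^2$. The first inequality of (8) now gives (5). The second gives
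$$\mathcal L(\tilde w)\le\mathbb E\,\Phi(\tilde w)\le\mathbb E\,\Phi(\hat w)+\frac{\sigma^2}{2\lambda},$$
and (6) follows from (9).

For (7), let $w^{(i)}$ be the output of (2) when only $f_i$ is replaced by $F_i$. It is independent of $f_i$. Condition on the other trajectories and repeat the argument above. This yields an element $(\hat g_i-g_i)/b$ of $\partial\Phi(w^{(i)})$, so $\mathbb E\|\hat w-w^{(i)}\|\le\nu/(b\lambda)$.

The function $F_i-f_i$ is $2$-Lipschitz and has mean zero at $w^{(i)}$. Therefore $\mathbb E(F_i-f_i)(\hat w)\le2\nu/(b\lambda)$. Averaging over $i$ gives $\mathbb E\,\mathcal L(\hat w)\le\mathbb E\,\Phi(\hat w)+2\nu/(b\lambda)$, and (9) finishes the proof. ∎

We now turn to the protocol. Let $w^*$ minimize $\mathcal L$ on $\mathcal W$, and put
$$\delta_r=\frac\sigma{\lambda_r}=m^{-1/2}\,2^{-r}q^{1-2^r}.$$
Each step uses a fresh replica, so Lemma 9 applies conditionally on all earlier steps. Let $\widetilde W^{(r)}$ be the average of the points $\tilde w$ over the steps of stage $r$. By (5) and Jensen's inequality,
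$$\mathbb E\big\|\overline W^{(r)}-\widetilde W^{(r)}\big\|^2\le\delta_r^2.$$

In stage $1$, apply (6) with $u=w^*$. The terms $\Delta(w^*)$ telescope in expectation, and $\|w^*\|\le1$. By convexity,
$$\mathbb E\,\mathcal L\big(\widetilde W^{(1)}\big)\le\mathcal L(w^*)+\frac{\lambda_1}{2m}+\frac{\sigma\delta_1}2.$$
In stage $r\ge2$, apply (6) with $u=\widetilde W^{(r-1)}$, which is determined by earlier steps:
$$\mathbb E\,\mathcal L\big(\widetilde W^{(r)}\big)\le\mathbb E\,\mathcal L\big(\widetilde W^{(r-1)}\big)+\frac{\lambda_r\delta_{r-1}^2}2+\frac{\sigma\delta_r}2.$$
In the last stage, which may be stage $1$, use (7) instead of (6). This replaces $\widetilde W^{(R)}$ by $\overline W^{(R)}$, and $\sigma\delta_R/2$ by $2\delta_R/\sqrt b$. Summing over the stages,
$$\mathbb E\,\mathcal L\big(\overline W^{(R)}\big)-\mathcal L(w^*)\le\frac{\lambda_1}{2m}+\sum_{r=2}^R\frac{\lambda_r\delta_{r-1}^2}2+\sum_{r=1}^{R-1}\frac{\sigma\delta_r}2+\frac{2\delta_R}{\sqrt b}.$$

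Let $E=\sigma q/\sqrt m$. We bound the four terms in turn.

- The first term equals $E$.
- Since $\lambda_r\delta_{r-1}^2/2=2^{1-r}E$, the second is at most $E$.
- Since $q\ge1$, the third is at most $E/2$.
- Since $q^{-2^R}=\nu$, the fourth equals $2^{1-R}E\le E$.

The excess risk is thus at most $\frac72E$. The stated bound follows from $\sigma\le\sqrt{2\tau M/(KNT)}$, $q\le(T/\tau)^{2^{-R-1}}$ and $\frac72\sqrt2<5$.

For the gap, choose $g\in\partial\mathcal L(w^*)$ with $\langle g,w-w^*\rangle\ge0$ on $\mathcal W$. Applying Lemma 7 to all $KN$ trajectories gives a subgradient $g+\xi$ of $\hat{\mathcal L}(\mathbf S,\cdot)$ at $w^*$, with $\mathbb E\|\xi\|^2\le\nu^2/(KN)$. Hence $\hat{\mathcal L}(\mathbf S,w)\ge\hat{\mathcal L}(\mathbf S,w^*)-2\|\xi\|$ on $\mathcal W$. The expected gap therefore exceeds the expected excess risk by at most $2\nu/\sqrt{KN}\le3\sqrt{\tau/(KNT)}$. ∎

## C Proof of Theorem 2

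**Step 1: The mixing time.** Let $h=\lfloor(\tau+1)/2\rfloor$ and $n=\lceil T/h\rceil$. Then $T/\tau\le n\le6T/\tau$. Given $n$ pairwise independent, identically distributed examples, repeat each one $h$ times and truncate to length $T$. The result has $\bar d(t)=0$ for $t\ge h$, so its mixing time is at most $2h-1\le\tau$. It therefore suffices to construct pairwise independent streams of length $n$.

For the loss $zw$ with $z\in\{-1,1\}$ and $w\in[-1,1]$, every learner given $s$ i.i.d. examples has worst-case expected excess risk at least $c/\sqrt s$ (Nemirovski and Yudin, 1983). Taking $s=KNn$ gives
$$\mathcal E^*\ge c\sqrt{\frac{\tau}{KNT}}.\tag{10}$$

**Step 2: The losses.** Take $p,\alpha,\kappa$ from Appendix A. For $0\le r\le M$, let $a_r=\kappa^{1-2^{r-M}}$, and let $\varepsilon=a_0$. Then
$$a_r\le1,\qquad a_r^2=\kappa\,a_{r+1}\quad(r<M).\tag{11}$$
Consider the Euclidean space with an orthonormal basis $(e_A)$ indexed by the sets $A$ of at most $M$ lines. Whenever the point $z$ avoids $A$, define
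$$\phi_{A,z}=a_{|A|}\,e_A-\alpha\sum_{j\ni z}e_{A\cup\{j\}}.$$
The sum runs over the lines through $z$, and it is omitted when $|A|=M$. We have $\|\phi_{A,z}\|^2\le1+\alpha^2(p+1)=2$. Define
$$f_z(y)=-\langle\phi_{\emptyset,z},y\rangle+\max_{A\ne\emptyset:\;z\text{ avoids }A}\big|\langle\phi_{A,z},y\rangle\big|.$$
This function is convex, positively homogeneous and $3$-Lipschitz. Let $F$ be its average over uniform $z$. For every $z$ we have $f_z(e_\emptyset)=-\varepsilon$.

**Step 3: A lower bound on $F$.** Each line contains $z$ with probability $1/p$. For $|A|<M$, the Cauchy–Schwarz inequality gives
$$\mathbb E_z\;\alpha\sum_{j\ni z,\;j\notin A}|y_{A\cup\{j\}}|=\frac\alpha p\sum_{j\notin A}|y_{A\cup\{j\}}|\le\frac\alpha p\sqrt{p^2+p}\;\|y\|\le2\alpha\|y\|.$$
The linear part of $f_z(y)$ thus has mean at least $-\varepsilon y_\emptyset-2\alpha\|y\|$. Any fixed $A\ne\emptyset$ is avoided with probability at least $1/2$. The maximum in $f_z(y)$ thus has mean at least $\frac12a_{|A|}|y_A|-2\alpha\|y\|$. Together,
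$$F(y)\ge-\varepsilon y_\emptyset+\frac12\max_{A\ne\emptyset}a_{|A|}|y_A|-4\alpha\|y\|.\tag{12}$$
In particular, $F(y)\ge-(\varepsilon+4\alpha)\|y\|$ for all $y$.

**Step 4: The hidden direction.** Consider $M$ generic line streams, with set of lines $J$, and put
$$u=\sum_{A\subseteq J}(4M)^{-|A|}\,a_{|A|}\,e_A.$$
We claim that
$$\langle\phi_{A,z},u\rangle=0\quad\text{for every sample point $z$ and every $A$ that $z$ avoids.}\tag{13}$$
If $A\not\subseteq J$, the two vectors have disjoint supports. Suppose that $A\subseteq J$, and let $r=|A|$. The point $z$ lies on exactly one line of $J$, and this line is not in $A$. Hence $r<M$, and exactly one set $A\cup\{j\}$ with $j\ni z$ is contained in $J$. By (11),
$$\langle\phi_{A,z},u\rangle=(4M)^{-r}\Big(a_r^2-\frac\alpha{4M}\,a_{r+1}\Big)=0.$$

Next, let $y\perp u$. Then
$$\varepsilon y_\emptyset=-\sum_{\emptyset\ne A\subseteq J}(4M)^{-|A|}a_{|A|}\,y_A\le\Big(\big(1+\tfrac1{4M}\big)^M-1\Big)\max_{A\ne\emptyset}a_{|A|}|y_A|.$$
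The factor in front of the maximum is at most $e^{1/4}-1<1/2$. By (12),
$$F(y)\ge-4\alpha\|y\|\qquad\text{for all }y\perp u.\tag{14}$$

**Step 5: The learning problem.** The model has $b=KN/M$ blocks, $w=(w^1,\dots,w^b)$, each in a copy of the space of Step 2. Each block is assigned $M$ trajectories. With a common marginal, there is one block and it receives all trajectories. In the heterogeneous regime, block $k$ receives those of client $k$.

Given orthogonal matrices $O_1,\dots,O_b$, a trajectory of block $k$ is generated from a line stream. The point $z$ produces the example that lists $k$, $z$ and the vectors $O_k^\top\phi_{A,z}$. Its loss is $\frac13f_z(O_kw^k)$, which is determined by this list. For fixed matrices, the problem is admissible by Lemma 8, and
$$\mathcal L(w)=\frac1{3b}\sum_{k=1}^bF(O_kw^k).$$
Taking $w^k=O_k^\top e_\emptyset/\sqrt b$ shows that $\min_{\mathcal W}\mathcal L\le-\varepsilon/(3\sqrt b)$.

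**Step 6: Reflection.** Draw the $O_k$ independently from the Haar measure on the orthogonal group. Let $W$ be the output of any learner, and put $Y_k=O_kW^k$. Condition on all line streams and on the randomness of the learner.

Suppose that the streams of block $k$ are generic. Let $\Gamma$ be the reflection along their vector $u$. By (13), $(\Gamma O_k)^\top\phi_{A,z}=O_k^\top\phi_{A,z}$ for every sample point $z$ of this block. Replacing $O_k$ by $\Gamma O_k$ therefore leaves the data, and hence $W$, unchanged. It also preserves the joint law of the matrices. It follows that $Y_k$ and $\Gamma Y_k$ have the same conditional law.

The midpoint of $Y_k$ and $\Gamma Y_k$ is orthogonal to $u$ and has norm at most $\|Y_k\|$. By convexity and (14), conditionally,
$$\mathbb E\,F(Y_k)=\mathbb E\,\frac{F(Y_k)+F(\Gamma Y_k)}2\ge\mathbb E\,F\Big(\frac{Y_k+\Gamma Y_k}2\Big)\ge-4\alpha\,\mathbb E\|Y_k\|.$$

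Let $\mathcal B$ be the set of blocks whose streams are not generic. For these we use $F(Y_k)\ge-(\varepsilon+4\alpha)\|Y_k\|$. Now remove the conditioning. We have $\sum_k\|Y_k\|^2\le1$ and $\mathbb E|\mathcal B|\le b/8$, so the Cauchy–Schwarz and Jensen inequalities give
$$\mathbb E\sum_kF(Y_k)\ge-4\alpha\sqrt b-\varepsilon\,\mathbb E\sqrt{|\mathcal B|}\ge-\Big(4\alpha+\frac\varepsilon2\Big)\sqrt b.$$
Hence, for some fixed choice of the matrices, the expected excess risk of the learner is at least
$$\frac{\varepsilon/2-4\alpha}{3\sqrt b}.\tag{15}$$

**Step 7: The parameters.** By (4),
$$\frac\varepsilon\kappa=\kappa^{-2^{-M}}\ge\Big(\frac T\tau\Big)^{2^{-M-1}},\qquad\kappa\ge\frac c{M^2}\sqrt{\frac\tau T}.$$
If $\varepsilon\ge16\alpha$, then (15) is at least $\varepsilon/(12\sqrt b)$. Since $b=KN/M$, this is at least $cM^{-3/2}\Psi$.

If $\varepsilon<16\alpha$, then $\varepsilon/\kappa<64M$. In that case $\Psi\le64M\sqrt{\tau/(KNT)}$, and (10) gives $\mathcal E^*\ge cM^{-1}\Psi$. Together with (10), the two cases prove the theorem. ∎

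## D Proof of Theorem 4

Let $M=KN$ and $n=T$, and let the trajectories be line streams. Write $w=(x,y,v)$. Here $x$ is a scalar, $y$ is indexed by lines, and $v$ is indexed by the sets $A$ of exactly $M$ lines. Let $\eta=\sqrt\kappa/2$, and take $\ell(z,w)=g_z(w)/3$, where
$$g_z(w)=-\eta x-\alpha\sum_{j\ni z}y_j+\kappa\max_A\Big(\sum_{j\in A}y_j-v_A\Big)+\max_{A:\;z\text{ avoids }A}|v_A|.$$
The function $g_z$ is convex and positively homogeneous. Its Lipschitz constant is at most $\eta+1+\kappa\sqrt{M+1}+1\le3$. Let $\hat g$ and $\bar g$ be its empirical and population averages.

Suppose that the streams are generic, which has probability at least $7/8$. Let $\pi_j$ be the fraction of sample points on the line $j$. For $j\in J$ we have $\pi_j=1/M$. Any other line contains at most one point of each stream, so $\pi_j\le1/T\le1/(2M)$. Define $w^\circ=(\eta,y^\circ,v^\circ)$ by
$$y^\circ_j=\alpha\pi_j-\kappa\,\mathbf 1\{j\in J\},\qquad v^\circ_A=\kappa\,\mathbf 1\{A=J\}.$$
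Since $\alpha=4M\kappa$, we have $y_j^\circ=3\kappa$ on $J$ and $0\le y_j^\circ\le2\kappa$ elsewhere.

*The regularized minimizer.* At $w^\circ$, the set $J$ gives the value $(3M-1)\kappa$ in the first maximum, and no other set gives more. The second maximum vanishes at every sample point, because no sample point avoids $J$. Now bound the first maximum from below by its term $A=J$, and the second by zero. This gives
$$\hat g(w)\ge-\langle w^\circ,w\rangle\quad\text{for all }w,$$
with equality on the ray $\{tw^\circ:t\ge0\}$. The minimizer of $-\frac13\langle w^\circ,w\rangle+\frac\lambda2\|w\|^2$ over $\mathcal W$ lies on this ray. It is therefore equal to $\hat w_\lambda$, for every $\lambda>0$.

*Its risk.* Since $\sum_j\pi_j=p+1$,
$$\mathbb E_z\sum_{j\ni z}y_j^\circ=\frac1p\sum_jy_j^\circ\le2\alpha.$$
The first maximum is nonnegative at $w^\circ$, and a fresh point avoids $J$ with probability at least $1/2$. Hence
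$$\bar g(w^\circ)\ge-\eta^2-2\alpha^2+\frac\kappa2=\frac\kappa4-2\alpha^2.$$
The assumption $T\ge128$ gives $\alpha\le1/(32M)$, so the right-hand side is nonnegative. By homogeneity, $\mathcal L(\hat w_\lambda)\ge0$.

On the other hand, $\mathcal L(1,0,0)=-\eta/3=-\sqrt\kappa/6$. By (4), $\sqrt\kappa/6\ge1/(25MT^{1/4})$. ∎

## E Proof of Theorem 6

Use the construction of Appendix C with $n=T$, one block, and a Haar matrix $O$. At the point $z$, the correct token has feature vector $0$. For each nonempty $A$ that $z$ avoids, there are two incorrect tokens, with feature vectors
$$\tfrac13\,O^\top\big(-\phi_{\emptyset,z}\pm\phi_{A,z}\big).$$
These vectors have norm at most one. The number $d$ of tokens does not depend on $z$, and $\log d=O_M(\log T)$.

Write $y=Ow$. The largest logit of an incorrect token is $f_z(y)/3$. The cross-entropy at $z$ therefore lies between $\log\big(1+e^{f_z(y)/3}\big)$ and $d\,e^{f_z(y)/3}$. Its average over $z$ is a nonnegative convex function $H(y)$ that does not depend on $O$.

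Let
$$B=\frac{3\log(100d)}\varepsilon=O_M\big(T^{1/2-2^{-M-1}}\log T\big).$$
Since $f_z(Be_\emptyset)=-\varepsilon B$ for all $z$, we have $H(Be_\emptyset)\le1/100$.

Now suppose that the streams are generic. If $y\perp u$ and $\|y\|\le B$, then Jensen's inequality and (14) give
$$H(y)\ge\log\big(1+e^{F(y)/3}\big)\ge\log\big(1+e^{-4\alpha B/3}\big).$$
By (13), replacing $O$ by $\Gamma O$ leaves all observed feature vectors unchanged. The reflection argument of Step 6 thus applies to $H$. Using $H\ge0$ when the streams are not generic, the expected cross-entropy of any learner, averaged over $O$, is at least
$$\tfrac78\log\big(1+e^{-4\alpha B/3}\big).$$
Finally, $\alpha\le T^{-1/2}$, so $\alpha B\to0$ as $T\to\infty$. The last expression then tends to $\frac78\log2>\frac12$. ∎
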